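# Differentially Private Distributed Matrix Multiplication: A Short Proof of the Accuracy-Privacy Trade-off

Claude

*Autonomous unpublished manuscript*

***Abstract*—Devulapalli, Cadambe, Calmon and Jeong studied how accurately two nodes can multiply real matrices that additive noise hides from each node. At noise level $\sigma$, their achievability and converse theorems give the mean square error $(1+1/\sigma^2)^{-2}$. We give short, self-contained proofs of both theorems and of their differential privacy versions. Achievability follows from Lagrange interpolation with a third, absent node whose term is dropped. The converse follows from one application of the Cauchy–Schwarz inequality, and covers arbitrary additive noise in every dimension. Neither proof optimizes over decoders or noise distributions.**

***Index Terms*—Differential privacy, secure multiplication, Shamir secret sharing, Lagrange interpolation, mean square error.**

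## I. Introduction

A product can be computed exactly on three nodes, none of which sees the factors. In the BGW algorithm [1], which is based on Shamir secret sharing [2], the inputs $\mathbf A,\mathbf B$ are masked by random matrices $\boldsymbol\Lambda,\boldsymbol\Theta$, and each node returns one value of the quadratic polynomial

$$\mathbf C(u)=(\mathbf A+u\boldsymbol\Lambda)(\mathbf B+u\boldsymbol\Theta). \tag{1.1}$$

Three values determine $\mathbf C(0)=\mathbf{AB}$. How much accuracy is lost when only two nodes answer?

Devulapalli, Cadambe, Calmon and Jeong [3] posed this question for real data. Their main result is that noise of level $\sigma$ costs a mean square error of $\rho(\sigma)^2$, where

$$\rho(\sigma)\triangleq\frac{1}{1+1/\sigma^2}.$$

The result consists of an achievability theorem and a converse for $L\times L$ matrices, which match when $L=1$. Each has a version in terms of differential privacy (DP).

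### Summary of Contributions

We prove all five theorems of [3], keeping their numbering. There are two ideas.

For achievability, we run the three-node BGW decoder with an absent third node placed near $-1/\sigma$, and replace its answer by zero. The error is exactly the omitted term of the interpolation formula.

For the converse, we multiply the error on the left and right by two random vectors. In expectation, the left vector annihilates the first node's share of $\mathbf A$, and the right vector annihilates the second node's share of $\mathbf B$. Both outputs disappear, whatever the decoding weights are, and Cauchy–Schwarz gives the bound.

### A. Related Work

**The Original Proof.** The achievability proof in [3] minimizes a quadratic in the decoding weights and then expands the resulting rational function. The converse first reduces to centered, perfectly correlated noise by a Lagrange multiplier analysis [3, Lemma B.1]. It then bounds the norm of a $2\times2$ matrix using a null vector and a further minimization.

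That reduction is carried out only for scalars. Also, step (A.28) of [3] uses $\mathbb E\|\mathbf{AB}\|_F^2\ge1$, although the diagonal inputs chosen there give $1/L$. Our proof avoids both steps and confirms the stated bounds for every $L$.

**Later Proofs.** Cadambe et al. [4] treat $t$ colluding nodes among $N\le2t$, and Hu and Cadambe [5] add erasures and adversaries. Both papers evaluate accuracy through ratios of covariance determinants.

The simplest earlier achievability argument we know is that of Hu and Cadambe [6, Sec. III-A]. They rescale the shares to linear least-squares estimates, form a difference quotient of the two outputs, and cancel cross terms. In the limit, the error is the product of the two estimation residuals. This product form is their observation. We add that the residuals are multiples of the Shamir shares at $-1/\sigma$. A single exact interpolation formula then replaces the rescaling, the difference quotient, the cancellation and the remainder terms.

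The converse in [6, Sec. V] uses tensor contractions and a lemma from linear estimation. The idea of eliminating different nodes through different factors underlies the converses of [3], [6]. We carry it out directly on the random variables. This removes the need for a normal form of the noise, a coefficient tensor or an estimation lemma, and it handles matrices and scalars together. The papers [4]–[6] prove further results, including sharp scalar DP bounds, which we do not reprove.

**Privacy-Utility Trade-offs.** The likelihood ratio in our proof of Theorem 4.4 is the device of Hammersley [7] and Chapman and Robbins [8]. Nikolov and Tang [9] applied it to private unbiased estimation, together with a $\chi^2$ bound for DP. We derive the $\chi^2$ bound we need by the argument behind the Bhatia–Davis inequality [10].

## II. Background on Differential Privacy

A randomized map is $\epsilon$-differentially private if replacing its input by a neighboring one changes the probability of any event by a factor of at most $e^\epsilon$ [11]. Here, two inputs are neighbors if they differ by at most $1$ in every entry.

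The Laplace distribution of scale $\beta$ has density $e^{-|r|/\beta}/(2\beta)$ and variance $2\beta^2$. A shift of at most $1$ changes its log-density by at most $1/\beta$. Adding independent Laplace noise of scale $\beta$ to $m$ entries is therefore $(m/\beta)$-DP. This is the Laplace mechanism of [11].

## III. System Model and Problem Statement

### A. Notations

We write $[P]=\{1,\dots,P\}$. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the least singular value is $\kappa(\cdot)$. Let $\mathbf v=(1,\dots,1)^{\mathsf T}/\sqrt L$, so that $\mathbf J=L\mathbf v\mathbf v^{\mathsf T}$ is the $L\times L$ all-ones matrix.

### B. System Model

We use the model and normalization of [3]. The inputs $\mathbf A,\mathbf B\in\mathbb R^{L\times L}$ are *admissible* if they are independent and $\mathbb E\|\mathbf A\|_F^2=\mathbb E\|\mathbf B\|_F^2\le1$. Node $i\in[P]$ is given

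$$\tilde{\mathbf A}_i=\mathbf A+\mathbf R_i,\qquad \tilde{\mathbf B}_i=\mathbf B+\mathbf S_i,$$

and returns their product. With $\mathbf R=[\mathbf R_1\cdots\mathbf R_P]$ and $\mathbf S=[\mathbf S_1\cdots\mathbf S_P]$, the four matrices $\mathbf A,\mathbf B,\mathbf R,\mathbf S$ are mutually independent. The noise may have any mean and any dependence across nodes and entries.

From a set $\mathcal S$ of $N$ nodes, the decoder forms

$$\widehat{\mathbf C}_{\mathcal S}=\sum_{i\in\mathcal S}w_i\tilde{\mathbf A}_i\tilde{\mathbf B}_i,$$

with real weights that may depend on $\mathcal S$. A $(P,N)$ *coding scheme* $\Gamma$ specifies the noise distribution and the weights.

**Definition 3.1** (Privacy). A scheme satisfies *$t$-node $\epsilon$-DP* if the map $(\mathbf A,\mathbf B)\mapsto(\tilde{\mathbf A}_i,\tilde{\mathbf B}_i)_{i\in\mathcal T}$ is $\epsilon$-DP for every set $\mathcal T$ of at most $t$ nodes.

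We take $\epsilon>0$. No scheme has $\epsilon=0$, since no probability distribution on a Euclidean space is translation invariant.

**Definition 3.2** (Accuracy). Let

$$\mathsf{LMSE}_{\mathcal S}(\Gamma)=\mathbb E\|\mathbf{AB}-\widehat{\mathbf C}_{\mathcal S}\|_F^2,\qquad \mathsf{LMSE}(\Gamma)=\max_{|\mathcal S|=N}\mathsf{LMSE}_{\mathcal S}(\Gamma).$$

The infimum of $\mathsf{LMSE}(\Gamma)$ over schemes satisfying $t$-node $\epsilon$-DP is denoted $\mathsf{LMSE}^*(P,N,\epsilon,t)$.

Our upper bounds hold for all admissible inputs. A lower bound must specify its inputs, since $\mathbf A=\mathbf B=\mathbf 0$ allows zero error. Ours hold for every pair

$$\mathbf A=a\,\mathbf v\mathbf v^{\mathsf T},\qquad \mathbf B=b\,\mathbf v\mathbf v^{\mathsf T}, \tag{3.1}$$

where $a,b$ are independent scalars with mean $0$ and variance $1$. They therefore also hold for worst-case admissible inputs.

*Remark 1.* The calculations in [3] treat the noise as having finite second moments, and so does Appendix A. Appendix B shows that this convention can be dropped.

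## IV. Summary of Results

Throughout this section $t=1$ and $P\ge N=2$. Complete proofs are in Appendix A.

### A. Achievability

**Theorem 4.1.** *Fix $\sigma,\Delta>0$. Let $\boldsymbol\Lambda,\boldsymbol\Theta$ be independent $L\times L$ matrices whose entries are i.i.d. with mean $0$ and variance $1/L^2$. There are numbers $u_1,\dots,u_P\ge\sigma$ and a $(P,2)$ scheme $\Gamma$ with $\mathbf R_i=u_i\boldsymbol\Lambda$, $\mathbf S_i=u_i\boldsymbol\Theta$ such that, for all admissible inputs,*

$$\mathsf{LMSE}(\Gamma)\le\frac1{(1+1/\sigma^2)^2}+\Delta.$$

The proof places the $u_i$ in a short interval $[\sigma,s]$ and the absent node at $-1/s$. The omitted Lagrange coefficient is at most $\rho(s)^2$, and the omitted answer has root mean square at most $1/\rho(s)$.

Choosing Laplace noise gives the DP version.

**Theorem 4.2.** *Fix $\epsilon,\Delta>0$, and let the entries of $\boldsymbol\Lambda,\boldsymbol\Theta$ above be Laplace distributed. Some scheme of the same form satisfies $1$-node $\epsilon$-DP and, for all admissible inputs,*

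$$\mathsf{LMSE}(\Gamma)\le\frac1{\left(1+\frac{\epsilon^2}{8L^6}\right)^2}+\Delta.$$

### B. Converse

**Theorem 4.3.** *Suppose that a $(P,2)$ scheme $\Gamma$ has $\mathbb E[\kappa(\mathbf R_i)^2],\mathbb E[\kappa(\mathbf S_i)^2]\ge\sigma^2>0$ for all $i$. Then, for the inputs (3.1) and every pair $\mathcal S$ of nodes,*

$$\mathsf{LMSE}_{\mathcal S}(\Gamma)\ge\frac1{(1+1/\sigma^2)^2}.$$

*Proof for $L=1$ (general case in Appendix A).* Let $\mathcal S=\{i,j\}$, and put

$$x=A-\frac{R_i}{\mathbb E[R_i^2]},\qquad y=B-\frac{S_j}{\mathbb E[S_j^2]}.$$

Then $\mathbb E[x\tilde A_i]=\mathbb E[y\tilde B_j]=0$ and $\mathbb E[xA]=\mathbb E[yB]=1$. By independence, $\mathbb E[xy(AB-\widehat C_{\mathcal S})]=1$. Since $\mathbb E[x^2],\mathbb E[y^2]\le1+1/\sigma^2$, Cauchy–Schwarz gives the claim. □

A different choice of multipliers gives the DP converse.

**Theorem 4.4.** *For the inputs (3.1) and every $\epsilon>0$,*

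$$\mathsf{LMSE}^*(P,2,\epsilon,1)\ \ge\ \frac1{\left(1+\frac{e^\epsilon+e^{-\epsilon}-2}{L^2}\right)^2}\ \ge\ \frac1{\left(1+\frac{e^\epsilon-1}{L^2}\right)^2}.$$

The last expression is the bound stated in [3]. The middle one, together with Theorem 4.2, shows that $1-\mathsf{LMSE}^*$ has order $\epsilon^2$ as $\epsilon\to0$ with $L$ fixed.

### C. Tight characterization for $t=1$, $N=2$, $L=1$

**Theorem 4.5.** *Let $L=1$ and $\sigma>0$, and let $A,B$ be independent with mean $0$ and variance $1$. Over all $(P,2)$ schemes with $\mathbb E[R_i^2],\mathbb E[S_i^2]\ge\sigma^2$ for every $i$,*

$$\inf_\Gamma\mathsf{LMSE}(\Gamma)=\frac1{(1+1/\sigma^2)^2}.$$

*The same holds if the error of each scheme is maximized over admissible inputs.*

*Proof.* For scalars, $\kappa(R_i)=|R_i|$, so Theorem 4.3 gives the lower bound. The schemes of Theorem 4.1 have $\mathbb E[R_i^2]=\mathbb E[S_i^2]=u_i^2\ge\sigma^2$, and $\Delta>0$ is arbitrary. □

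## V. Discussion and Future Work

The proofs show why the two bounds meet. When $R_i=\sigma\Lambda$ and $S_j=\sigma\Theta$, the multiplier $xy$ in the scalar converse equals $C(-1/\sigma)$, the answer of the absent node. In the limit, the error of the achievable scheme is a multiple of this same random variable. That is the equality case of Cauchy–Schwarz.

For matrices, the bounds of Theorems 4.2 and 4.4 depend differently on $L$. We have not closed that gap. Our converse also relies on the independence of $\mathbf R$ and $\mathbf S$, so it does not address the question about shared randomness raised in [3].

## Appendix A: Proofs

### A. Achievability

*Proof of Theorem 4.1.* Choose $s>\sigma$ with $\rho(s)^2\le\rho(\sigma)^2+\Delta$, and any distinct $u_1,\dots,u_P\in[\sigma,s]$. Node $i$ returns the value $\mathbf C(u_i)$ of the quadratic (1.1). For $\mathcal S=\{i,j\}$, Lagrange interpolation at $u_i$, $u_j$ and $-1/s$ gives

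$$\mathbf{AB}=\mathbf C(0)=w_i\mathbf C(u_i)+w_j\mathbf C(u_j)+w_0\mathbf C(-1/s).$$

The three weights depend only on the three points, and

$$0<w_0=\frac{u_i}{u_i+1/s}\cdot\frac{u_j}{u_j+1/s}\le\rho(s)^2.$$

Decode with $w_i,w_j$, so that the error is $w_0\mathbf C(-1/s)$. The noise is centered and $\mathbb E\|\boldsymbol\Lambda\|_F^2=\mathbb E\|\boldsymbol\Theta\|_F^2=1$. Submultiplicativity of the norm and independence therefore give

$$\mathbb E\|\mathbf C(-1/s)\|_F^2\le\mathbb E\|\mathbf A-\boldsymbol\Lambda/s\|_F^2\;\mathbb E\|\mathbf B-\boldsymbol\Theta/s\|_F^2\le(1+1/s^2)^2=\rho(s)^{-2}.$$

Hence $\mathsf{LMSE}_{\mathcal S}(\Gamma)\le\rho(s)^4\rho(s)^{-2}\le\rho(\sigma)^2+\Delta$. □

*Proof of Theorem 4.2.* Apply Theorem 4.1 with $\sigma=2\sqrt2L^3/\epsilon$, which gives the stated error. The $2L^2$ noise entries at node $i$ are independent Laplace variables of scale $u_i/(\sqrt2L)\ge2L^2/\epsilon$. By Section II, the view of that node is $\epsilon$-DP. □

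### B. Converse

Fix $\mathcal S=\{i,j\}$ and the inputs (3.1).

**Lemma A.1.** *Let $\boldsymbol\xi,\boldsymbol\zeta\in\mathbb R^L$ be functions of $\mathbf R$ and of $\mathbf S$, respectively, such that*

$$\mathbb E[\boldsymbol\xi^{\mathsf T}\mathbf R_i]=\mathbf v^{\mathsf T},\qquad \mathbb E[\mathbf S_j\boldsymbol\zeta]=\mathbf v,\qquad \mathbb E\|\boldsymbol\xi\|^2,\ \mathbb E\|\boldsymbol\zeta\|^2\le\gamma.$$

*Then $\mathsf{LMSE}_{\mathcal S}(\Gamma)\ge(1+\gamma)^{-2}$.*

*Proof.* Put $\mathbf x=a\mathbf v-\boldsymbol\xi$ and $\mathbf y=b\mathbf v-\boldsymbol\zeta$. Since $a,b$ have mean $0$ and variance $1$ and are independent of the noise,

$$\mathbb E[\mathbf x^{\mathsf T}\mathbf A]=\mathbf v^{\mathsf T},\qquad \mathbb E[\mathbf x^{\mathsf T}\tilde{\mathbf A}_i]=\mathbf 0,\qquad \mathbb E\|\mathbf x\|^2\le1+\gamma,$$

$$\mathbb E[\mathbf B\mathbf y]=\mathbf v,\qquad \mathbb E[\tilde{\mathbf B}_j\mathbf y]=\mathbf 0,\qquad \mathbb E\|\mathbf y\|^2\le1+\gamma.$$

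The pairs $(a,\mathbf R)$ and $(b,\mathbf S)$ are independent. Thus $\mathbb E[\mathbf x^{\mathsf T}\mathbf{AB}\mathbf y]=\mathbf v^{\mathsf T}\mathbf v=1$, while for both $k=i$ and $k=j$,

$$\mathbb E[\mathbf x^{\mathsf T}\tilde{\mathbf A}_k\tilde{\mathbf B}_k\mathbf y]=\mathbb E[\mathbf x^{\mathsf T}\tilde{\mathbf A}_k]\,\mathbb E[\tilde{\mathbf B}_k\mathbf y]=0.$$

By Cauchy–Schwarz,

$$1=\left(\mathbb E[\mathbf x^{\mathsf T}(\mathbf{AB}-\widehat{\mathbf C}_{\mathcal S})\mathbf y]\right)^2\le\mathbb E\left[\|\mathbf x\|^2\|\mathbf y\|^2\right]\mathsf{LMSE}_{\mathcal S}(\Gamma)\le(1+\gamma)^2\,\mathsf{LMSE}_{\mathcal S}(\Gamma).\qquad\square$$

In each of the next two proofs we construct $\boldsymbol\xi$ from $\mathbf R_i$. The same construction applied to $\mathbf S_j^{\mathsf T}$ gives $\boldsymbol\zeta$.

*Proof of Theorem 4.3.* Since $\mathbf R_i^{\mathsf T}\mathbf R_i\succeq\kappa(\mathbf R_i)^2\mathbf I$, the matrix $\mathbf K=\mathbb E[\mathbf R_i^{\mathsf T}\mathbf R_i]$ satisfies $\mathbf K\succeq\sigma^2\mathbf I$. Take $\boldsymbol\xi=\mathbf R_i\mathbf K^{-1}\mathbf v$. Then

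$$\mathbb E[\boldsymbol\xi^{\mathsf T}\mathbf R_i]=\mathbf v^{\mathsf T},\qquad \mathbb E\|\boldsymbol\xi\|^2=\mathbf v^{\mathsf T}\mathbf K^{-1}\mathbf v, \tag{A.1}$$

so Lemma A.1 applies with $\gamma=1/\sigma^2$. □

*Proof of Theorem 4.4.* Consider any scheme satisfying $1$-node $\epsilon$-DP. The inputs $(\mathbf J,\mathbf 0)$ and $(\mathbf 0,\mathbf 0)$ are neighbors. So the law of $\mathbf R_i+\mathbf J$ has a density with respect to the law of $\mathbf R_i$, with values in $[e^{-\epsilon},e^\epsilon]$. Let $\ell$ be this density evaluated at $\mathbf R_i$. Then

$$\mathbb E[\ell]=1,\qquad \mathbb E[\ell\,\mathbf R_i]=\mathbb E[\mathbf R_i]+\mathbf J.$$

Take $\boldsymbol\xi=(\ell-1)\mathbf v/L$, so that $\mathbb E[\boldsymbol\xi^{\mathsf T}\mathbf R_i]=\mathbf v^{\mathsf T}\mathbf J/L=\mathbf v^{\mathsf T}$. Expanding $\mathbb E[(e^\epsilon-\ell)(\ell-e^{-\epsilon})]\ge0$ gives

$$\mathbb E[(\ell-1)^2]\le e^\epsilon+e^{-\epsilon}-2\le e^\epsilon-1.$$

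Lemma A.1 applies with $\gamma=(e^\epsilon+e^{-\epsilon}-2)/L^2$. □

*Remark 2.* The same proof gives the bound of Theorem 4.4 under $t$-node $\epsilon$-DP whenever $N\le2t$. Split $\mathcal S$ into sets $\mathcal T_1,\mathcal T_2$ of size at most $t$. Build $\boldsymbol\xi$ from the joint likelihood ratio for shifting every $\mathbf R_k$, $k\in\mathcal T_1$, by $\mathbf J$, and build $\boldsymbol\zeta$ likewise from $\mathbf S_k$, $k\in\mathcal T_2$. Then $\mathbf x$ removes all outputs in $\mathcal T_1$, and $\mathbf y$ removes all outputs in $\mathcal T_2$.

## Appendix B: Noise with Infinite Second Moments

We extend Theorems 4.3 and 4.4 to arbitrary noise by truncation. Let $\gamma$ be the constant in the relevant proof, and fix $\gamma'>\gamma$. We first claim that

$$(\mathbf v^{\mathsf T}\mathbf c)^2<\gamma'\,\mathbb E\|\mathbf R_i\mathbf c\|^2\qquad\text{for all }\mathbf c\ne\mathbf 0. \tag{B.1}$$

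We may assume that the expectation is finite. For Theorem 4.3, it is at least $\|\mathbf c\|^2/\gamma$, which suffices. For Theorem 4.4, it is positive, since otherwise node $i$ would learn $\mathbf{Ac}$ exactly, contradicting DP. Moreover, the likelihood ratio vector still satisfies $\mathbb E[\boldsymbol\xi^{\mathsf T}\mathbf R_i\mathbf c]=\mathbf v^{\mathsf T}\mathbf c$ and $\mathbb E\|\boldsymbol\xi\|^2\le\gamma$. Cauchy–Schwarz now gives (B.1).

Let $G_n=\{\|\mathbf R\|_F\le n\}$ and $\mathbf K_n=\mathbb E[\mathbf R_i^{\mathsf T}\mathbf R_i\,1_{G_n}]$. The open sets

$$\{\mathbf c:(\mathbf v^{\mathsf T}\mathbf c)^2<\gamma'\,\mathbf c^{\mathsf T}\mathbf K_n\mathbf c\}$$

increase with $n$, and they cover the unit sphere by (B.1) and monotone convergence. By compactness, for all large $n$ the $n$th set contains the sphere, and hence every nonzero vector. Then $\mathbf K_n$ is positive definite, and taking $\mathbf c=\mathbf K_n^{-1}\mathbf v$ gives $\mathbf v^{\mathsf T}\mathbf K_n^{-1}\mathbf v<\gamma'$. This inequality persists when $\mathbf K_n$ is replaced by the conditional moment matrix $\mathbf K_n/\mathbb P(G_n)$. The same reasoning applies to $\mathbf S_j^{\mathsf T}$ and $H_n=\{\|\mathbf S\|_F\le n\}$.

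Conditioning on $G_n\cap H_n$ makes the noise bounded, and preserves both the input law and the independence of $a,b,\mathbf R,\mathbf S$. Applying (A.1) and Lemma A.1 to the conditioned scheme gives

$$\mathsf{LMSE}_{\mathcal S}(\Gamma)\ge\mathbb P(G_n)\,\mathbb P(H_n)\,(1+\gamma')^{-2}.$$

Let $n\to\infty$ and then $\gamma'\downarrow\gamma$. □
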